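# The longest queue in closed synchronous queuing networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barankai, Fekete and Vattay related congestion in a discrete time queuing network to the structure of the underlying graph, assuming that the queues are independent. We study the closed version of their model, also known as repeated balls-into-bins on a graph, without this assumption. For $m\ge3$ particles on any connected graph with $N\ge3$ nodes, we prove that a stationary queue has length at least $k$ with probability at most $\xi^k$, where $\xi$ is the probability that this queue is non-empty. On regular graphs $\xi\le 2m/(2m+N-2)$, and the resulting explicit bound holds within a factor of two, from any initial state, after a time polynomial in $m$ and $N$. For $m=N$ this proves the logarithmic maximum load that Becchetti *et al.* conjectured for all regular graphs, once the polynomial transient has passed. The transient itself is not covered. On rings and two-dimensional tori at fixed density the bound is sharp: the longest stationary queue has length $(1+o(1))\ln N/\ln(1/\xi)$. In the limit of high density this is twice the mean field prediction.

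## I. Introduction

Random walks that wait in queues are a basic model of transport on networks. In the model of Barankai, Fekete and Vattay [1], which builds on the work of De Martino *et al.* [2], every non-empty node forwards one particle per time step to a random neighbor. Flow balance determines how often each node is busy, and thereby locates the transition to congestion. It does not determine how long the queues become.

If the servers act at independent exponential times, the queue lengths are known exactly. The stationary law has product form [3], and by the *arrival theorem* a moving particle sees the stationary state of the network with one particle fewer [4]. With synchronous updates the product form is lost. For open networks with constant service times, Harchol-Balter and Wolfe [5] bounded the total mean delay by that of a product form network, but such a bound does not control an individual queue.

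The closed synchronous model has been studied in distributed computing under the name *repeated balls-into-bins*. Becchetti *et al.* [6] proved that with $N$ particles on the complete graph with loops, the maximum load falls to $O(\log N)$ and stays there for polynomially many rounds. Los and Sauerwald [7] obtained the order $(m/N)\log N$ for $N\le m\le\mathrm{poly}(N)$ particles. Cancrini and Posta [8] studied the mean field limit and the mixing time. All of these results concern the complete graph.

For other regular graphs, the bound recorded in [6] is $O(\sqrt t)$ after $t$ rounds [9], which says nothing about the stationary state. Becchetti *et al.* conjectured that the maximum load stays logarithmic for a long period on every regular graph [6, Sec. 4]. They noted that even the ring is difficult, because one seems to need to know where the empty nodes are.

Our aim is to bound the stationary queues on an arbitrary graph. The work differs from [1] in two respects. We conserve the number of particles, which corresponds to switching off their generation and absorption, and we make no independence assumption. For $m\ge3$ particles on a connected graph with $N\ge3$ nodes, we obtain three results.

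1. Every stationary queue is dominated by a geometric variable with the same probability of being non-empty (Theorem 1).
2. On a regular graph with $m\ge N$, the maximum load is $O((m/N)\log N)$ with high probability throughout any period of $\mathrm{poly}(N)$ rounds that begins after $(mN)^C$ rounds (Theorem 2). The constants do not depend on the graph or the initial state. This proves the conjecture after a polynomial transient. We make no claim about earlier times.
3. On rings, two-dimensional tori and other uniformly recurrent regular graphs of fixed degree, at fixed density, the geometric bound gives the exact leading constant of the stationary maximum load (Theorem 3).

The proofs do not locate the empty nodes. We serve the nodes of each round in a particular order, under which a counterpart of the classical arrival theorem holds exactly.

The model is defined in Sec. II. Arbitrary networks are treated in Sec. III and regular networks in Sec. IV. In Sec. V we discuss the role of the degree sequence, prove sharpness, and compare with mean field theory. We conclude in Sec. VI. Three auxiliary lemmas are proved in the Appendices.

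## II. The model

Consider a simple connected graph with $N\ge3$ nodes and degrees $d_x$. Put $P_{xy}=1/d_x$ if $y$ is adjacent to $x$, and $P_{xy}=0$ otherwise. There are $m\ge3$ particles, of which $Q_x(t)$ are at node $x$ at time $t$. We write $\delta_x$ for the configuration with a single particle at $x$, and $B_x=\mathbf 1\{Q_x>0\}$.

In each round, every node $x$ draws an independent destination $U_x(t)$ with law $P_{x\cdot}$, and

$$
Q(t+1)=Q(t)+\sum_x B_x(t)\,\big(\delta_{U_x(t)}-\delta_x\big). \tag{1}
$$

We denote the transition matrix of this chain by $K$, for any number of particles. If two networks use the same destinations and $Q(0)\le Q'(0)$ at every node, then $Q(t)\le Q'(t)$ for all $t$.

We use the standard device of a second-class particle [10]. Let $\eta$ be a network of $m-1$ particles, called the *background*, and add an *extra particle* at position $X$. It waits while $\eta_X>0$ and moves to $U_X(t)$ when $\eta_X=0$. Then $\eta+\delta_X$ obeys (1), and the pair $(\eta,X)$ has transition matrix

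$$
\widehat K\big((q,x),(q',y)\big)=K(q,q')\,\big[\mathbf 1\{q_x>0\}\mathbf 1\{y=x\}+\mathbf 1\{q_x=0\}P_{xy}\big]. \tag{2}
$$

Define

$$
\Delta_t=\max_{q,x,y}\big\|\widehat K^t((q,x),\cdot)-\widehat K^t((q,y),\cdot)\big\|_{\rm TV}.
$$

**Lemma 1** (Appendix A). *We have $\Delta_t\to0$ as $t\to\infty$.*

Any two configurations of $m$ particles are connected by at most $m$ displacements of single particles. Hence the $m$-particle chain has a unique stationary law $\pi_m$, and

$$
\|K^t(Q,\cdot)-\pi_m\|_{\rm TV}\le m\Delta_t . \tag{3}
$$

Every stationary law with $m-1$ particles is stochastically dominated by $\pi_m$. To see this, start the background in that law and let $t\to\infty$ in $\eta\le\eta+\delta_X$.

As in [1], we write $\xi_x=\pi_m(Q_x>0)$ for the probability that node $x$ is busy.

## III. Queue lengths in arbitrary networks

We carry out the simultaneous moves of a round one after another. Keep a list that contains every non-empty node exactly once, initially in any order. A *move* consists of the following steps.

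1. Delete the first entry $x$ of the list and pick up a particle at $x$. Let $q$ be the configuration of the other $m-1$ particles. We call $(q,x)$ the *type* of the move.
2. Put the particle down at a freshly chosen uniform neighbor $U$ of $x$.
3. Append $x$ to the end of the list if $q_x>0$. Then append $U$ if $q_U=0$.

After the move, the list again contains every non-empty node exactly once. A round consists of as many moves as the list had entries at its beginning. Thus each node that was non-empty at the beginning is served exactly once, and the configurations at the ends of rounds follow the chain (1).

The entries appended in step 3 give rise to zero, one or two moves of the next round, which we call the *children* of the move. Every move of the next round is the child of exactly one move.

Let $\nu_t(q,x)$ be the expected number of moves of type $(q,x)$ in round $t$. Although the law of the list is complicated, $\nu_t$ satisfies a closed linear equation.

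**Lemma 2.** *For any initial configuration and list,*

$$
\nu_{t+1}(q',y)=\sum_q K(q,q')\Big[\mathbf 1\{q_y>0\}\,\nu_t(q,y)+\mathbf 1\{q_y=0\}\sum_x\nu_t(q,x)P_{xy}\Big]. \tag{4}
$$

*Proof.* Condition on the history up to step 1 of a move of type $(q,x)$. Let $S=\{z:q_z>0\}$. At this moment the list consists exactly of $S\setminus\{x\}$. Each of these nodes $z$ is served once before any child of our move, with an independent destination $U_z$. After these services the configuration is

$$
q+\delta_U+\sum_{z\in S\setminus\{x\}}(\delta_{U_z}-\delta_z). \tag{5}
$$

Suppose first that $q_x=0$. There is a child exactly when $q_U=0$, and it takes place at $U$. Subtracting $\delta_U$ from (5), we see that it leaves behind a configuration with law $K(q,\cdot)$, independent of $U$.

Suppose next that $q_x>0$. The first child takes place at $x$. Subtracting $\delta_x$ from (5) gives the result of one synchronous round from $q$ in which $x$ has destination $U$. This has law $K(q,\cdot)$.

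Let $U'$ be the destination of this first child. If $q_U=0$, a second child follows immediately, at $U$. It leaves behind

$$
q+(\delta_{U'}-\delta_x)+\sum_{z\in S\setminus\{x\}}(\delta_{U_z}-\delta_z).
$$

This also has law $K(q,\cdot)$, and it is independent of $U$.

In both cases, the expected number of children of type $(q',y)$ is

$$
K(q,q')\big[\mathbf 1\{q_y>0\}\mathbf 1\{y=x\}+\mathbf 1\{q_y=0\}P_{xy}\big].
$$

Summing over the moves of round $t$ gives (4). ∎

The configuration and the list, observed at the ends of rounds, form a finite Markov chain. Fix any stationary law of this chain. Its configuration has law $\pi_m$, and $\nu_t=\nu$ does not depend on $t$.

**Proposition 3.** *There is a stationary law $\pi'$ of the $(m-1)$-particle network such that*

$$
\nu(q,x)=\xi_x\,\pi'(q). \tag{6}
$$

*Moreover, $\xi_x$ is proportional to $d_x$. If $m\ge4$, then $\pi'=\pi_{m-1}$.*

*Proof.* Put $\varphi(q,y)=\sum_x\nu(q,x)P_{xy}-\nu(q,y)$. Equation (4) becomes

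$$
\nu(q',y)=\sum_qK(q,q')\big[\nu(q,y)+\mathbf 1\{q_y=0\}\varphi(q,y)\big]. \tag{7}
$$

Multiplying on the right by $P-I$ in the node variable gives

$$
\varphi(q',z)=\sum_qK(q,q')\Big[\mathbf 1\{q_z>0\}\varphi(q,z)+\sum_y\mathbf 1\{q_y=0\}\varphi(q,y)P_{yz}\Big].
$$

By (2), this says that $\varphi=\varphi\widehat K$.

For each $q$ we have $\sum_y\varphi(q,y)=0$. Therefore $\varphi$ is a linear combination of differences of point masses at $(q,x)$ and $(q,y)$. Lemma 1 gives $\varphi=\varphi\widehat K^t\to0$, so $\varphi=0$.

Thus $\nu(q,\cdot)$ is invariant under $P$, and $\nu(q,x)=c(q)d_x$ for some $c\ge0$. By (7), $c=cK$. Normalizing $c$ to a probability law and using $\sum_q\nu(q,x)=\xi_x$ proves (6). The last assertion follows from uniqueness of the stationary law. ∎

**Theorem 1.** *On every connected graph with $N\ge3$ nodes and $m\ge3$ particles,*

$$
\pi_m(Q_x\ge k)\le\xi_x^{\,k}\qquad\text{for all nodes $x$ and integers }k\ge0 . \tag{8}
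$$

*Proof.* Suppose that $Q_x\ge k+1$ at the beginning of a round. The queue at $x$ cannot decrease before $x$ is served, so the move at $x$ leaves at least $k$ particles there. By (6) and stochastic domination,

$$
\pi_m(Q_x\ge k+1)\le\sum_{q:\,q_x\ge k}\nu(q,x)=\xi_x\,\pi'(q_x\ge k)\le\xi_x\,\pi_m(Q_x\ge k).
$$

Induction on $k$ completes the proof. ∎

## IV. Maximum load in regular networks

Let the graph be $d$-regular, so that $d\ge2$ and $P$ is symmetric. By Proposition 3, all nodes have the same busy probability $\xi$.

Put $L=I-P$. Let $\Pi$ be the orthogonal projection onto vectors of zero sum, and let $\mathcal G$ be the pseudoinverse of $L$, so that $\mathcal GL=\Pi$. We estimate $\xi$ using the quadratic form of $\mathcal G$. On the complete graph with loops, this is essentially the quadratic potential of [7].

**Lemma 4.** *On a regular graph,*

$$
\frac{N-2}{2m+N-2}\le1-\xi\le\frac{N}{2m}. \tag{9}
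$$

*Proof.* Given $Q$, the next configuration has mean $Q-LB$ and covariance $\sum_xB_x\Gamma_x$, where $\Gamma_x$ is the covariance matrix of $\delta_{U_x}$. The conditional mean increment of $\langle Q,\mathcal GQ\rangle$ is therefore

$$
-2\langle Q,\Pi B\rangle+\langle B,LB\rangle+\sum_xB_x\operatorname{tr}(\mathcal G\Gamma_x).
$$

Here $\langle Q,\Pi B\rangle=m(1-|B|/N)$, where $|B|=\sum_xB_x$. Also $\sum_x\Gamma_x=I-P^2$, and

$$
\operatorname{tr}\big(\mathcal G(I-P^2)\big)=\operatorname{tr}\big(\Pi(I+P)\big)=N-2,
$$

because $\operatorname{tr}P=0$. The mean increment vanishes under $\pi_m$, so

$$
2m(1-\xi)=(N-2)\xi+\mathbb E\langle B,LB\rangle .
$$

Finally, $0\le\langle B,LB\rangle=\langle \mathbf 1-B,L(\mathbf 1-B)\rangle\le N-|B|$. Hence $(N-2)\xi\le2m(1-\xi)\le N$, which is (9). ∎

To treat an arbitrary initial state, we need a quantitative form of Lemma 1.

**Lemma 5** (Appendix B). *There is an absolute constant $C_0$ such that, on every connected regular graph with $N\ge3$ and $m\ge3$, we have $\Delta_t\le2^{-\lfloor t/(mN)^{C_0}\rfloor}$.*

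**Theorem 2.** *There is an absolute constant $C$ with the following property. Take any connected regular graph with $N\ge3$ nodes and any initial configuration of $m\ge3$ particles. Then for all integers $t_0\ge(mN)^C$, $T\ge1$ and $k\ge0$,*

$$
\mathbb P\Big(\max_{t_0\le t<t_0+T}\ \max_xQ_x(t)\ge k\Big)\le2NT\Big(1+\frac{N-2}{2m}\Big)^{-k}. \tag{10}
$$

*If the initial law is $\pi_m$, this holds for every $t_0\ge0$, without the factor $2$.*

*Proof.* Put $b=(1+\frac{N-2}{2m})^{-1}$. Theorem 1 and Lemma 4 give $\pi_m(Q_x\ge k)\le b^k$. We may assume that $k\le m$, and then $b^k\ge e^{-N/2}$.

By (3) and Lemma 5, the law of $Q(t)$ is within $e^{-N/2}$ of $\pi_m$ for all $t\ge(mN)^C$, if $C$ is large enough. Thus $\mathbb P(Q_x(t)\ge k)\le2b^k$. A union bound over nodes and times proves both assertions. ∎

For example, take $m=N$ and a period of $N^A$ rounds after the transient. With probability at least $1-2/N$, no queue exceeds

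$$
\frac{(A+2)\ln N}{\ln(3/2-1/N)}
$$

during this period. The graph may have any degree, may be bipartite, and need not be an expander.

## V. Discussion

### A. The role of the degree sequence

On an irregular graph, Proposition 3 gives $\xi_x\le d_x/d_{\max}$. At every node of less than maximal degree, Theorem 1 therefore gives

$$
\pi_m(Q_x\ge k)\le\Big(\frac{d_x}{d_{\max}}\Big)^k,\qquad \mathbb E\,Q_x\le\frac{d_x}{d_{\max}-d_x},
$$

whatever the number of particles. As $m$ grows, all but a bounded expected number of particles collect at the nodes of maximal degree.

In [1] the critical load was found to depend only on the degree sequence in the low absorption limit. In the closed network, the degree sequence also bounds the entire stationary distribution of these queues, on sparse as well as dense graphs.

### B. Recurrent networks

Let $\gamma_R(o)$ be the probability that a simple random walk from $o$ reaches distance $R$ before it returns to $o$. Consider a sequence of connected $d$-regular graphs with $d$ fixed and $N\to\infty$. We call it *uniformly recurrent* if

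$$
\lim_{R\to\infty}\ \limsup_{N\to\infty}\ \max_o\gamma_R(o)=0 .
$$

Rings and the tori $(\mathbb Z/n\mathbb Z)^2$ have this property, because the walks on $\mathbb Z$ and $\mathbb Z^2$ are recurrent.

**Theorem 3.** *Consider a uniformly recurrent sequence with $m/N\to\rho\in(0,\infty)$. Under $\pi_m$,*

$$
\frac{\ln(1/\xi)}{\ln N}\,\max_xQ_x\longrightarrow1\qquad\text{in probability.} \tag{11}
$$

We first use Proposition 3 to find many bounded neighborhoods that contain nearly $\ln N/\ln(1/\xi)$ particles. We then show that in one of them the particles gather at a single node.

For the second step, define the *local network* of radius $R$ at $o$ to be the network (1) in which particles are deleted when they reach distance $R$ from $o$.

**Lemma 6** (Appendix C). *Fix a uniformly recurrent sequence, an integer $\ell\ge1$ and $\varepsilon\in(0,1/6)$. There are $R>\ell$ and $A<\infty$ such that the following holds for all large $N$ and $k$. Start a local network of radius $R$ at any node $o$, with any configuration of $k$ particles within distance $\ell$ of $o$. Then*

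$$
\mathbb P\big(Q_o(t)\ge(1-\varepsilon)k\big)\ge e^{-\varepsilon k} \tag{12}
$$

*for all but a fraction $\varepsilon$ of the times $0\le t<\lceil Ak\rceil$.*

*Proof of Theorem 3.* Put $\alpha=\ln(1/\xi)$. Lemma 4 bounds $\alpha$ away from zero. Theorem 1 gives $m/N\le\xi/(1-\xi)$, so $\alpha$ is also bounded above. The upper bound in (11) follows from (8) and a union bound.

For the lower bound, fix $\varepsilon\in(0,1/6)$ and set

$$
j=\Big\lfloor\frac{\ln N}{\alpha+3\varepsilon}\Big\rfloor,\qquad M=e^{2\varepsilon j}.
$$

Thus $j$ is of order $\ln N$, and $N\xi^j\ge e^{3\varepsilon j}$.

Let $\ell$ be a large constant, chosen below, and take $R$ from Lemma 6. Choose a set $\mathcal O$ of at least $N/d^{2R+1}$ nodes at mutual distances greater than $2R$. For $u\in\mathcal O$, let $h_u(x)$ be the probability that a walk from $x$ visits $u$ before it is at distance at least $\ell$ from $u$. Put

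$$
W_u(Q)=\langle h_u,Q\rangle,\qquad Z_i(Q)=\#\{u\in\mathcal O:W_u(Q)\ge(1-i\varepsilon)j\}\quad(i=1,2).
$$

*Step 1: removing particles.* Fix $o\in\mathcal O$. Start with $Q^{(0)}\sim\pi_{m+j}$ and draw a list from its stationary conditional law given $Q^{(0)}$. If $o$ is empty, stop and declare failure. Otherwise perform moves until $o$ is first in the list, and delete the particle that $o$ would send. Call the result $Q^{(1)}$.

Draw a new list from the stationary conditional law for the smaller network, and repeat until $j$ particles have been deleted. By (6), and because the busy probability is non-decreasing in the number of particles,

$$
\mathbb P\big(\text{no failure},\ Q^{(j)}=q\big)\ge\xi^j\,\pi_m(q). \tag{13}
$$

During this procedure every node is served at most $j$ times, always with a fresh destination. We claim that these services change each $W_u$ very little.

Write $\gamma=\gamma_\ell(u)$. The function $Lh_u$ equals $\gamma$ at $u$, is non-positive elsewhere, and has zero sum. The conditional means of the changes in $W_u$ therefore add up to at most $j\gamma$ in absolute value. Moreover,

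$$
\sum_{x,y}P_{xy}\big(h_u(x)-h_u(y)\big)^2=2\langle h_u,Lh_u\rangle=2\gamma .
$$

Hence the centered changes have total conditional variance at most $2j\gamma$, and each has size at most $2\sqrt{d\gamma}$.

Freedman's inequality [11] states that a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $s$, exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2s+2ab))$. Apply it with $a=\varepsilon j/2$. By uniform recurrence, we can choose $\ell$ so that $\gamma\le\varepsilon/2$ and this probability is at most $N^{-3}$ for all large $N$.

Consequently, outside an event of probability $N^{-2}$, a run without failure satisfies

$$
\big|W_u(Q^{(j)})+j\mathbf 1\{u=o\}-W_u(Q^{(0)})\big|\le\varepsilon j\qquad\text{for all }u\in\mathcal O. \tag{14}
$$

*Step 2: counting crowded neighborhoods.* If (14) holds and $Z_2(Q^{(j)})\le M$, then $W_o(Q^{(0)})\ge(1-\varepsilon)j$ and $Z_1(Q^{(0)})\le M+1$. Together with (13), this gives

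$$
\xi^j\pi_m(Z_2\le M)\le\pi_{m+j}\big(W_o\ge(1-\varepsilon)j,\ Z_1\le M+1\big)+N^{-2}.
$$

Sum over $o\in\mathcal O$. A configuration belongs to at most $M+1$ of the events on the right, so

$$
\pi_m(Z_2\le M)\le\frac{M+2}{|\mathcal O|\,\xi^j}=O(e^{-\varepsilon j})\longrightarrow0 .
$$

*Step 3: gathering at one node.* Start the network from $\pi_m$ and condition on an initial state with $Z_2>M$. Put $k=\lceil(1-2\varepsilon)j\rceil$. Each node counted by $Z_2$ has at least $k$ particles within distance $\ell$. Keep $k$ of them and run a local network of radius $R$ there, using the destinations of the full network. These local networks are independent, and each is dominated by the full network.

By Lemma 6 and Markov's inequality, for at least a fraction $1-2\varepsilon$ of the times $t<\lceil Ak\rceil$, the bound (12) holds for at least half of the local networks. At such a time, the probability that every queue is shorter than $(1-\varepsilon)k$ is at most $(1-e^{-\varepsilon j})^{M/2}\to0$.

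Average over the initial state and over $t$. Since $Q(t)\sim\pi_m$ for every $t$,

$$
\pi_m\Big(\max_xQ_x\ge(1-\varepsilon)(1-2\varepsilon)j\Big)\ge1-2\varepsilon-o(1).
$$

Letting $\varepsilon\to0$ proves (11). ∎

### C. Comparison with mean field theory

In the mean field description of a regular network, the queues are independent and each receives a Poisson number of particles per round [8]. If the mean number received is $\zeta$, the mean queue length is $\rho=\zeta+\zeta^2/(2(1-\zeta))$. The tail decays as $z^{-k}$, where $z>1$ solves $z=e^{\zeta(z-1)}$. For large $\rho$ we have $\ln z\sim1/\rho$, so the predicted maximum is about $\rho\ln N$.

On a uniformly recurrent sequence, Theorem 3 and (9) give instead

$$
\max_xQ_x=\big(2\rho+O(1)\big)\ln N
$$

with probability tending to one, where $O(1)$ is bounded uniformly in $\rho\ge1$. Mean field theory correctly gives the idle probability $1-\xi\sim1/(2\rho)$ at high density. On a ring or a two-dimensional torus, however, it underestimates the longest queue by a factor that tends to two.

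## VI. Conclusion

Serving the nodes of a synchronous round in the order of a first-in, first-out list yields a closed equation for the state seen by a moving particle. From this equation we obtained a geometric bound on every stationary queue in a closed network.

On regular graphs the bound is uniform in the graph, and it gives the conjectured logarithmic maximum load after a polynomial transient. On uniformly recurrent graphs of fixed degree, at fixed density, it gives the exact leading constant.

We have not determined that constant on transient graphs, such as tori of dimension three or more. Nor have we bounded the load during the initial transient or optimized its length.

## Appendix A: Proof of Lemma 1

Run two extra particles $X,Y$ in the same background, with the same destinations. Once they meet, they stay together. The chain $(\eta,X,Y)$ is finite, so it suffices to show that from every state they can meet with positive probability.

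Choose a node $o$ with two distinct neighbors $o_1,o_2$, and a breadth-first spanning tree rooted at $o$. Prescribe that every node other than $o$ always sends to its parent, and that $o$ sends to $o_1$ in odd rounds and to $o_2$ in even rounds.

Every node outside $\{o,o_1,o_2\}$ then receives only finitely many background particles, so it is eventually empty forever. Apart from finitely many arrivals, $o_i$ receives at most one particle in every second round. Eventually, therefore, $o_i$ holds only the particle, if any, that $o$ sent to it in the preceding round.

From then on $o_1$ and $o_2$ together hold at most one background particle, and $o$ holds at least $m-2\ge1$. Every node other than $o$ is empty infinitely often. Both extra particles thus reach $o$ and remain there. This uses only finitely many of the prescribed destinations, so it has positive probability. ∎

## Appendix B: Proof of Lemma 5

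Here "polynomial" means at most $(mN)^{O(1)}$, with absolute constants.

We use the standard fact that, on a connected regular graph, all eigenvalues of $P$ other than $\pm1$ have modulus at most $1-N^{-O(1)}$ (see [12]). It implies that $\|\mathcal G\|$ is polynomial. It also gives a polynomial time $t_*$ such that $P^t_{xy}\ge1/(2N)$ for all $t\ge t_*$, subject to the parity restriction if the graph is bipartite.

*1. A given node $x$ becomes empty in the background in polynomial expected time.*

Let $H=(\mathcal G\eta)_x$, so that $|H|\le H_*:=m\|\mathcal G\|$. Let $B$ now denote the busy indicators of $\eta$. While $x$ is busy, the conditional mean increment of $H$ is $-(1-|B|/N)\le0$.

If $|B|<N$, the increment has second moment at least $N^{-2}$. If $|B|=N$, its variance is

$$
\big(\mathcal G(I-P^2)\mathcal G\big)_{xx}=\big(\mathcal G(I+P)\big)_{xx}\ge\tfrac12\big(\Pi(I+P)\big)_{xx}=\tfrac12\Big(1-\frac2N\Big)\ge N^{-2}.
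$$

Thus $(H_*-H)^2$ has conditional mean increment at least $N^{-2}$ until $x$ is empty. By optional stopping, the expected time is at most $4N^2H_*^2$.

*2. Two extra particles with independent steps become equal or adjacent in polynomial expected time.*

We use a potential of the kind introduced by Coppersmith, Tetali and Winkler [13]. Suppose that $X$ and $Y$ are distinct and non-adjacent.

If exactly one moves, the mean increment of $\mathcal G_{XY}$ is $-\Pi_{XY}=1/N$. If both move, it is $-(\Pi(I+P))_{XY}=2/N$. Before they become equal or adjacent, the expected number of rounds with a move is therefore at most $2N\|\mathcal G\|$. Part 1 bounds the expected wait between such rounds.

*3. Adjacent extra particles can be coupled to meet within polynomial time with inverse polynomial probability.*

Let $y_0,y_1,\dots$ be the successive nodes visited by $Y$. This is a simple random walk independent of the background. With probability $1/d$, the first step of $X$ leads to $y_0$. In that case let $X$ continue along $y_1,y_2,\dots$, and otherwise let it continue independently. Each extra particle, together with the background, has the correct law. Condition on the first case.

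As long as both of their nodes are empty in the background, the particles advance together, with $X$ one step behind $Y$. Let $\tau$ be the first time at which one of their nodes is non-empty. For $t=t_*+1$ we claim that

$$
\mathbb P(\tau\le t)\ge\mathbb P\big(\eta_{y_t}(t)>0\big)\ge(2N)^{-2}. \tag{15}
$$

The first inequality holds because $Y$ does not wait before $\tau$. On a non-bipartite graph the second follows from the independence of $y_t$ and $\eta(t)$.

On a bipartite graph, call a background particle *in phase* at time $s$ if it is on the same side as $y_s$. If some particle is in phase, then one is in phase at every later time, since its node sends a particle. If none is in phase and two share a node, one of them waits and is in phase at the next time.

Until two background particles share a node, all of them perform independent walks without waiting. Two such walks started on the same side coincide at time $t_*$ with probability at least $1/(2N)$. Since $m-1\ge2$, some background particle is in phase at time $t$ with probability at least $1/(2N)$. The independent walk $y_t$ is then at its node with probability at least $1/(2N)$. This proves (15).

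Suppose that at time $\tau$ exactly one of the two nodes is non-empty. If it is the node of $Y$, then $X$ catches up in the next round. If it is the node of $X$, then $Y$ steps back to it with probability $1/d$.

If both nodes are non-empty, wait until one of them, say $u$, holds exactly one background particle. By part 1 this takes polynomial expected time, and neither extra particle moves meanwhile. With probability at least $d^{-1}(1-1/d)^d\ge1/(4d)$, node $u$ now sends to the other node and receives nothing. We are then in the preceding case.

*4. Conclusion.*

Parts 2 and 3 give a polynomial $T$ and a coupling under which the particles meet by time $T$ with probability at least $1/T$. They therefore coincide at some fixed time $t\le T$ with probability at least $1/(T(T+1))$. Total variation distance does not increase with time, so $\Delta_T\le1-1/(T(T+1))$.

Two laws of $(\eta,X)$ with the same background marginal, at total variation distance $a$, differ by a mixture of total weight $a$ of differences of point masses at $(q,x)$ and $(q,y)$. Hence $\Delta_{s+t}\le\Delta_s\Delta_t$, and the lemma follows. ∎

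## Appendix C: Proof of Lemma 6

We slightly bias the routing towards $o$, show that the particles then gather there, and estimate the cost of the bias. The facts about electrical networks used below can be found in [14].

Set

$$
v=\frac{\varepsilon^4}{24d^2\ell},\qquad A=\frac{3d\ell}{v\varepsilon^3},\qquad T=\lceil Ak\rceil .
$$

Give conductance $1+v$ to the edges at $o$, and conductance $1$ to all other edges. Let $c_x$ be the total conductance at $x$. Then $c_o=d(1+v)$, and $c_x\le d+v$ for $x\ne o$.

Write $\widetilde P$ for the corresponding random walk, and $\widetilde{\mathbb P}$ for the law of the local network with this routing. Let $h(x)$ be the probability that this walk, started at $x$, visits $o$ before reaching distance $R$.

*Particles away from $o$.* Let $D=\{x:0<\operatorname{dist}(o,x)<R\}$, and let $q$ be the restriction of the configuration to $D$. Let

$$
g(x,y)=\frac1{c_y}\sum_{s\ge0}\widetilde P_D^{\,s}(x,y)
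$$

be the symmetric Green kernel of the walk killed outside $D$. Its diagonal entries are effective resistances to the complement of $D$. Hence $g(x,y)\le\ell$ for nodes within distance $\ell$ of $o$, and $\Psi=\langle q,gq\rangle$ is initially at most $\ell k^2$.

Reversibility gives $\sum_y\widetilde P_{oy}\,g(y,x)=h(x)/c_o$. The conditional mean increment of $(gq)(x)$ is therefore $-B_x/c_x+B_oh(x)/c_o$. Since $q_xB_x=q_x$, the conditional mean increment of $\Psi$ is at most

$$
-2|q|\Big(\frac1{d+v}-\frac1{d(1+v)}\Big)+C_R\le-\frac{v}{3d}\,|q|+C_R .
$$

Here $|q|=\sum_xq_x$, and $C_R$, which depends only on $d$ and $R$, bounds the quadratic term. Summing over time and using $\Psi\ge0$, we obtain

$$
\frac1T\sum_{t<T}\widetilde{\mathbb E}\,|q(t)|\le\varepsilon^3k+\frac{3dC_R}{v}. \tag{16}
$$

*Deleted particles.* By Rayleigh's monotonicity principle, the bias increases the effective conductance from $o$ to distance $R$ by a factor of at most $1+v$. The biased escape probability is thus at most $\gamma_R(o)$, and the Dirichlet energy of $h$ is at most $2d\gamma_R(o)$. The Cauchy–Schwarz inequality along a shortest path gives $1-h(x)\le\sqrt{2d\ell\gamma_R(o)}$ within distance $\ell$ of $o$.

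Consider $\langle1-h,Q\rangle$ plus the number of deleted particles. Since $h$ is harmonic on $D$, this quantity has conditional mean increment at most $\gamma_R(o)$. The expected number of particles deleted by time $T$ is therefore at most

$$
k\sqrt{2d\ell\gamma_R(o)}+T\gamma_R(o).
$$

The constant $A$ does not depend on $R$. By uniform recurrence, we can choose $R$ so that this expression is at most $\varepsilon^3k$ for all large $N$.

Together with (16), this shows that for large $k$ the time average of $\widetilde{\mathbb E}[k-Q_o(t)]$ is at most $3\varepsilon^3k$. Put $E_t=\{Q_o(t)\ge(1-\varepsilon)k\}$. Applying Markov's inequality twice gives $\widetilde{\mathbb P}(E_t)\ge1/2$ for all but a fraction $6\varepsilon^2\le\varepsilon$ of the times $t<T$.

*Cost of the bias.* Only the $d$ neighbors of $o$ have a changed destination law. For each of them, the relative entropy of one destination is at most its $\chi^2$-divergence, which is $v^2(d-1)/(d+v)^2\le v^2$. The relative entropy $\mathcal H$ of $\widetilde{\mathbb P}$ with respect to $\mathbb P$, up to time $T$, thus satisfies $\mathcal H\le dv^2T\le\varepsilon k/4$.

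The entropy inequality $\widetilde{\mathbb P}(E)\ln(1/\mathbb P(E))\le\mathcal H+\ln2$ now gives

$$
\mathbb P(E_t)\ge\tfrac14e^{-\varepsilon k/2}\ge e^{-\varepsilon k}
$$

at all the times found above, provided $k$ is large. ∎

## References

[1] N. Barankai, A. Fekete and G. Vattay, *The effect of network structure on phase transitions in queuing networks*, arXiv:1209.1476 (2012).

[2] D. De Martino, L. Dall'Asta, G. Bianconi and M. Marsili, *Congestion phenomena on complex networks*, Phys. Rev. E **79**, 015101(R) (2009).

[3] W. J. Gordon and G. F. Newell, *Closed queuing systems with exponential servers*, Oper. Res. **15**, 254 (1967).

[4] S. S. Lavenberg and M. Reiser, J. Appl. Probab. **17**, 1048 (1980); K. C. Sevcik and I. Mitrani, J. ACM **28**, 358 (1981).

[5] M. Harchol-Balter and D. Wolfe, *Bounding delays in packet-routing networks*, Proc. 27th ACM STOC (1995).

[6] L. Becchetti, A. Clementi, E. Natale, F. Pasquale and G. Posta, *Self-stabilizing repeated balls-into-bins*, Distrib. Comput. **32**, 59 (2019); arXiv:1501.04822.

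[7] D. Los and T. Sauerwald, *Tight bounds for repeated balls-into-bins*, arXiv:2203.12400.

[8] N. Cancrini and G. Posta, *Propagation of chaos for a balls into bins model*, Electron. Commun. Probab. **24** (2019); *Mixing time for the repeated balls into bins dynamics*, arXiv:2001.11246.

[9] L. Becchetti, A. Clementi, E. Natale, F. Pasquale and R. Silvestri, *Plurality consensus in the gossip model*, Proc. 26th ACM-SIAM SODA (2015).

[10] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes* (Springer, 1999).

[11] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab. **3**, 100 (1975).

[12] L. Lovász, *Random walks on graphs: a survey*, in *Combinatorics, Paul Erdős is Eighty*, Vol. 2 (1993); P. Diaconis and D. Stroock, *Geometric bounds for eigenvalues of Markov chains*, Ann. Appl. Probab. **1**, 36 (1991).

[13] D. Coppersmith, P. Tetali and P. Winkler, *Collisions among random walks on a graph*, SIAM J. Discrete Math. **6**, 363 (1993).

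[14] R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016).
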